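\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\rk}{{\rm rk}\,}
\newcommand{\id}{{\rm id}}
\newcommand{\Aut}{{\rm Aut}}
\newcommand{\Sym}{{\rm Sym}}
\newcommand{\op}{{\rm op}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cS}{{\cal S}}
\newcommand{\fe}{\varphi}
\newcommand{\wt}{\widetilde}
\newcommand{\ot}{\otimes}
\newcommand{\lu}{\langle}
\newcommand{\ru}{\rangle}

\begin{document}

\title{On additional symmetries of matrix multiplication algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burichenko found that the Strassen algorithm has an ``additional''
symmetry, which interchanges the tensor being computed with one of the
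seven products. We ask which other algorithms, over a field of
characteristic 0, have additional symmetries. We show that such an
algorithm for $n\times n$ matrices needs at least $n^3-n+1$
multiplications. For every $n\geq2$ we construct one of exactly this
length whose group, like that of the extended Strassen algorithm,
permutes the six index spaces in twelve ways. The construction uses
systems of cycles on $n+1$ points. We then consider the algorithms of
this length that keep those Strassen symmetries which only permute the
index spaces, up to sign. Up to equivalence there is one such algorithm
for $n=2,3$, but there are at least $n^{n^3/200}$ for large $n$, and
their extended groups include $S_3\times G$ for every finite group $G$.
\end{abstract}

\paragraph{1. The extended Strassen algorithm.} Throughout, $K$ is a
field of characteristic $0$, and $M_{ab}$ is the space of $a\times b$
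matrices over $K$. Multiplication of an $l\times m$ matrix by an
$m\times n$ matrix is described by the tensor
$$ S=S(l,m,n)=\sum_{i,j,k}e_{ij}\ot e_{jk}\ot e_{ki}\ \in\
L=M_{lm}\ot M_{mn}\ot M_{nl}. $$
We always assume $l,m,n\geq2$. An {\em algorithm} is a finite set $\cA$
of nonzero tensors $a\ot b\ot c$ with sum $S$. Its {\em length} $|\cA|$
is the number of multiplications it uses.

Each matrix space is a tensor product of two spaces, by
$e_{ij}=e_i\ot e^j$. So $L$ is also a product of six factors, which we
place at the vertices $1,\ldots,6$ of a hexagon. The sides of the hexagon
form two partitions of the vertex set,
$$ \cP=\{12,\ 34,\ 56\},\qquad \cQ=\{23,\ 45,\ 61\}. $$
The pairs of $\cP$ are the three matrix spaces, and $S$ is the product of
three identity tensors placed on the pairs of $\cQ$. A nonzero tensor is
{\em regular} if it is decomposable with respect to all six factors.

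In the square case put $V=K^n$, so that $L=(V\ot V^\ast)^{\ot3}$. Let
$\delta\in V\ot V^\ast$ be the identity matrix and
$E=\delta\ot\delta\ot\delta$. Then $E$ is to $\cP$ what $S$ is to $\cQ$.
For $n=2$ the Strassen algorithm \cite{Strassen} consists of $E$ and six
regular tensors. Burichenko \cite{Bur} adjoined $-S$ to these seven
tensors and proved that the resulting set has 72 automorphisms. Half of
them interchange $-S$ and $E$, and the group induces all twelve
symmetries of the hexagon.

\paragraph{2. Motivation and earlier work.} Ordinary automorphisms of
algorithms have been much studied since. The extended group seems to have
been left aside; for instance, \cite[Remark 4.1]{BILR} mentions it but
does not study it.

The closest work is that of Grochow and Moore \cite{GM1,GM2}. From the
vertices of a simplex they built an algorithm $\cG_n$, which consists of
$E$ and $n^3-n$ regular tensors and is invariant under $S_{n+1}$. We
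start from their identity. Jacob \cite{Jacob} derived the Strassen
algorithm from the fact that $S-E$ becomes an alternating trilinear form
after the factors are regrouped; the same regrouping underlies our
notation. For $n=2$ all algorithms of length 7 are equivalent, by de
Groote \cite{Groote2}.

We consider three questions.
\begin{itemize}
\item How short can an algorithm with an additional symmetry be?
\item Can a shortest one have all twelve symmetries of the hexagon when
$n>2$? (It turns out that $\cG_n$ has only six.)
\item Is there an analogue of de Groote's theorem for these algorithms?
\end{itemize}
The first question is settled quickly by a known rank inequality. The
answers to the other two are the main content of the paper. The
algorithms we obtain are not optimal for $n\geq3$, and we do not classify
all the shortest algorithms with additional symmetries.

\paragraph{3. Definitions and results.} A {\em Segre automorphism} of $L$
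is a map composed of a permutation of the six factors and linear
isomorphisms between them (cf.\ \cite[Proposition 1]{Bur}). Two
algorithms are {\em equivalent} if one is taken to the other by a Segre
automorphism that fixes $S$ and preserves $\cP$. This is the usual
equivalence, generated by changes of bases, the cyclic shift and
transposition \cite{Groote1}.

The {\em extended algorithm} is the set $\wt\cA=\cA\cup\{-S\}$, and
$\Aut(\wt\cA)$ is the group of Segre automorphisms preserving it. An
element of this group that preserves $\cP$ must fix $S$, so it is an
ordinary automorphism of $\cA$. The other elements are the {\em
additional symmetries} of $\cA$.

\begin{theorem} \label{th:bound}
Let $\cA$ be an algorithm for $S(l,m,n)$ with $|\cA|<lmn$. Then every
element of $\Aut(\wt\cA)$ induces a symmetry of the hexagon. If $\cA$ has
an additional symmetry, then $l=m=n$, all elements of $\cA$ but one are
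regular, and $|\cA|\geq n^3-n+1$. In particular, an optimal algorithm can
have an additional symmetry only when $l=m=n=2$.
\end{theorem}

\begin{theorem} \label{th:twelve}
For every $n\geq2$ there is an algorithm $\cH_n$ for $S(n,n,n)$, of
length $n^3-n+1$ and with coefficients $0,\pm1$, such that
$\Aut(\wt\cH_n)$ induces all twelve symmetries of the hexagon. For
$n\geq3$ this group has order $12(n+1)$, whereas $\Aut(\wt\cG_n)\cong
S_3\times S_{n+1}$ induces only six symmetries.
\end{theorem}

Some symmetries of the extended Strassen algorithm are given by formulae
that make sense for every $n$. We write a regular tensor as
\begin{equation} \label{f:reg}
t=x_1\ot\xi_3\ot x_2\ot\xi_1\ot x_3\ot\xi_2,\qquad x_p\in V,\quad
\xi_p\in V^\ast,
\end{equation}
so that the {\em vector} $x_p$ and the {\em covector} $\xi_p$ stand at
opposite vertices. For $\pi\in S_3$ let $P_\pi$ be the map that permutes
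the three pairs $(x_p,\xi_p)$ according to $\pi$ and multiplies the
result by the sign of $\pi$. These maps form a group $\Pi\cong S_3$; in
the notation of \cite{Bur} it is $\lu A_1,\wt A_3\ru$. Its even elements
fix $S$ and $E$, and its odd elements interchange $-S$ and $E$. We call
an algorithm $\cA$ for $S(n,n,n)$ {\em Strassen-like} if
$|\cA|=n^3-n+1$ and $\wt\cA$ is invariant under $\Pi$.

\begin{theorem} \label{th:many}
(1) For every $n\geq4$ there is a Strassen-like algorithm not equivalent
to $\cG_n$. For all sufficiently large $n$ there are at least
$n^{n^3/200}$ pairwise inequivalent ones.

(2) For every finite group $G$ there is a Strassen-like algorithm $\cA$,
for a suitable $n$, with $\Aut(\wt\cA)\cong S_3\times G$.
\end{theorem}

\begin{theorem} \label{th:unique}
For $n=2,3$ every Strassen-like algorithm is equivalent to $\cG_n$. For
arbitrary $n$ this remains true for those Strassen-like algorithms in
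which each regular element has linearly dependent vectors or linearly
dependent covectors.
\end{theorem}

\paragraph{4. The lower bound.} For $I\subseteq\{1,\ldots,6\}$ let
$r_I(t)$ be the rank of $t\in L$, viewed as a matrix whose rows
correspond to the factors in $I$ and whose columns correspond to the
other factors. We say that $t$ {\em splits along} $I$ if $r_I(t)=1$.

If $t=t'\ot t''$ along $I$, then $r_J(t)=r_{J\cap I}(t')\,r_{J\setminus
I}(t'')$. Hence a tensor that splits along $I$ and along $J$ also splits
along $I\cap J$. The tensor $S$ splits precisely along the unions of
pairs of $\cQ$.

For $I=\{1,3,4\}$ we have $r_I(S)=lmn$ and $r_I(a\ot b\ot c)=\rk a$. This
gives the known inequality (see, e.g., \cite{Yang})
\begin{equation} \label{f:split}
\sum_{a\ot b\ot c\,\in\,\cA}\rk a\ \geq\ lmn ,
\end{equation}
and the same holds with $b$ or $c$ in place of $a$.
\medskip

{\em Proof of Theorem~\ref{th:bound}.} Let $\fe\in\Aut(\wt\cA)$ induce
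the permutation $\tau$ of the factors.

First suppose that $\fe$ fixes $S$. Then $\tau\cQ=\cQ$, and every element
of $\cA$ splits along the pairs of both $\cP$ and $\tau\cP$. If
$\tau\cP\ne\cP$, then $\tau\cP$ separates some pair of $\cP$. The
corresponding matrix has rank 1 in every element of $\cA$, and
(\ref{f:split}) gives $|\cA|\geq lmn$, a contradiction. So $\tau$
preserves both $\cP$ and $\cQ$, and $\fe$ is not an additional symmetry.

Now suppose that $t=\fe(-S)$ lies in $\cA$. This tensor splits along the
pairs of $\cP$, and it splits only along unions of pairs of $\tau\cQ$.
Therefore $\tau\cQ=\cP$. The same argument for $\fe^{-1}$ gives
$\tau\cP=\cQ$, so $\tau$ is again a symmetry of the hexagon. The two
factors in a pair of $\cQ$ have equal dimensions. The same is then true
for $\cP$, whence $l=m=n$. Every element of $\cA\setminus\{t\}$ is the
image of an element of $\cA$. It therefore splits along the pairs of
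$\cQ$ as well as those of $\cP$, and is regular. Now (\ref{f:split})
gives $n+(|\cA|-1)\geq n^3$.

It remains to consider optimal algorithms. Using the Strassen algorithm
on one block shows that their length is less than $lmn$. For
$l=m=n\geq3$ it is also less than $n^3-n+1$. Indeed, it is at most 23 for
$n=3$ by \cite{Laderman}, and for $n\geq4$ the Strassen algorithm on
disjoint $2\times2\times2$ blocks saves $\lfloor n/2\rfloor^3\geq n$
multiplications. \hfill $\square$

\paragraph{5. Algorithms from systems of cycles.} From now on
$S=S(n,n,n)$. Let $\Omega=\{0,1,\ldots,n\}$. Put $v_a=e_a$ and $f^a=e^a$
for $a\geq1$, and put $v_0=-(e_1+\ldots+e_n)$, $f^0=0$. Then
$$ \sum_{a\in\Omega}v_a=0,\qquad \sum_{a\in\Omega}v_a\ot f^a=\delta , $$
and the first equality is, up to a scalar, the only linear relation among
the $v_a$. Let $d_{ab}=f^b-f^a$. For $a\ne b$ this covector equals $1$ on
$v_b$, $-1$ on $v_a$, and $0$ on the other $v_c$. Define
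$$ s_{abc}=v_a\ot d_{ab}\ot v_b\ot d_{bc}\ot v_c\ot d_{ca}. $$
The identity of Grochow and Moore is
\begin{equation} \label{f:GM}
S=E+\sum_{a,b,c\ {\rm distinct}}s_{abc},
\end{equation}
and its terms form $\cG_n$. To check it, sum over all triples, which adds
only zeros, and expand the three differences. Two of the eight resulting
sums are $S$ and $-E$. In each of the other six, some index occurs in no
covector, and the sum vanishes since $\sum v_a=0$.

By a {\em cycle} we mean a directed cycle through at least three distinct
points of $\Omega$. Cycles of length 3 are {\em triangles}. A cycle {\em
covers} an ordered triple $(a,b,c)$ of distinct points if it passes
through them in this cyclic order. A {\em design} is a set $\cD$ of
cycles that covers every such triple exactly once. Reversing all the
cycles gives a design $\cD^\op$.

Let $C$ be a cycle, and let $e,e',e''$ be three distinct edges of $C$,
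listed in cyclic order. Removing them leaves three arcs. Let $I,I',I''$
be the vertex sets of the arcs that end at the tails of $e,e',e''$,
respectively. Put
\begin{equation} \label{f:term}
t(C;e,e',e'')=v_I\ot d_e\ot v_{I'}\ot d_{e'}\ot v_{I''}\ot d_{e''},
\end{equation}
where $v_I=\sum_{a\in I}v_a$, and $d_e=d_{ab}$ for the edge $e$ from $a$
to $b$. Let $\cS(\cD)$ consist of $E$ and all the tensors (\ref{f:term})
with $C\in\cD$.

\begin{prop} \label{pr:design}
For every design $\cD$ the set $\cS(\cD)$ is an algorithm of length
$n^3-n+1$ with coefficients $0,\pm1$. The even elements of $\Pi$ preserve
$\wt\cS(\cD)$, and the odd ones take it to $\wt\cS(\cD^\op)$. In
particular, $\cS(\cD)$ is Strassen-like if $\cD=\cD^\op$.
\end{prop}

{\em Proof.} For a cycle $C$ consider the sum
\begin{equation} \label{f:Sigma}
\Sigma(C)=\sum v_a\ot d_e\ot v_b\ot d_{e'}\ot v_c\ot d_{e''}
\end{equation}
over all sequences $a,e,b,e',c,e''$ of vertices and edges that are met in
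this order during one turn around $C$.

Sum over the vertices first, with the edges fixed. We see that
$\Sigma(C)$ is the sum of the tensors (\ref{f:term}) belonging to $C$.
Now sum over the edges first. The covectors $d_e$ along the path from $a$
to $b$ add up to $d_{ab}$, so $\Sigma(C)$ is also the sum of the
$s_{abc}$ over the triples covered by $C$. Each of the two expressions
has $3\binom{k}{3}$ terms, where $k$ is the length of $C$.

By (\ref{f:GM}), the tensors (\ref{f:term}) for $C\in\cD$ are $n^3-n$
regular tensors with sum $S-E$. No two of them are proportional, since
merging such terms would contradict (\ref{f:split}). The coordinates of
$v_I$ and $d_e$ are $0,\pm1$.

The even elements of $\Pi$ shift the triple $(e,e',e'')$ cyclically. The
map $P_{(23)}$ takes (\ref{f:term}) to
$$ v_I\ot(-d_{e''})\ot v_{I''}\ot(-d_{e'})\ot v_{I'}\ot(-d_e), $$
and this is a tensor (\ref{f:term}) for the reversed cycle.
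\hfill $\square$
\medskip

The design consisting of all triangles gives $\cG_n$. For $n=2$ it is the
only design, and we obtain the Strassen algorithm in the form used in
\cite{Bur}.

For $g\in GL(V)$ let $B_g$ denote simultaneous conjugation of the three
matrices by $g$. It fixes $S$ and $E$ and commutes with $\Pi$. The group
$S_{n+1}$ acts on $V$ by permuting the $v_a$, and clearly
$B_g\cS(\cD)=\cS(g\cD)$ for $g\in S_{n+1}$.

\paragraph{6. An algorithm with twelve symmetries.} Identify $\Omega$
with the residues modulo $n+1$, and let $Z$ be the cycle
$0\to1\to\ldots\to n\to0$. Let $\cD_0$ consist of $Z$ and all triangles
oriented against $Z$. This is a design, and we define
$\cH_n=\cS(\cD_0)$.

\begin{prop} \label{pr:twelve}
The group $\Aut(\wt\cH_n)$ induces all twelve symmetries of the hexagon.
\end{prop}

{\em Proof.} The permutation $g:a\mapsto-a$ takes $\cD_0^\op$ to $\cD_0$.
So $\wt\cH_n$ is invariant under $P_\pi$ for even $\pi$ and under $P_\pi
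B_g$ for odd $\pi$. This gives the six symmetries that preserve the set
$\{1,3,5\}$, and it is enough to find one more.

Put $h_a=d_{a,a+1}$. Up to a scalar, the only relation among these
covectors is $\sum h_a=0$. Hence there are isomorphisms
$$ \alpha:V\to V^\ast,\quad v_a\mapsto h_a;\qquad
\beta:V^\ast\to V,\quad h_a\mapsto-v_{a+1}. $$
Since $-h_b(v_{a+1})=h_a(v_b)$, they preserve the pairing, and so take
dual bases to dual bases. Define $\rho$ on $V\ot V^\ast$ by
$\rho(x\ot\xi)=\beta(\xi)\ot\alpha(x)$, and for matrices $X,Y,W$ put
$$ A(X\ot Y\ot W)=\rho(X)\ot\rho(W)\ot\rho(Y). $$
(This is modelled on the map $A_2$ of \cite{Bur}.) The map $A$ induces
the reflection $(12)(36)(45)$ and takes identity tensors to identity
tensors. So it fixes $S$ and $E$. Moreover, $A^2=B_z$, where $z$ is the
shift $a\mapsto a+1$.

Let $(a,b,c)$ be oriented against $Z$, and write $(b,a]$ for the arc
$\{b+1,\ldots,a\}$. We have $d_{ab}=-(h_b+\ldots+h_{a-1})$, whence
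$\beta(d_{ab})=v_{(b,a]}$. Therefore
$$ A(s_{abc})=v_{(b,a]}\ot h_a\ot v_{(a,c]}\ot h_c\ot v_{(c,b]}\ot h_b.$$
This is the tensor (\ref{f:term}) for the edges of $Z$ with tails
$a,c,b$. Thus $A$ maps the elements belonging to the triangles oriented
against $Z$ bijectively onto those belonging to $Z$. Since $A^2$
preserves the first of these sets, $A$ interchanges the two. Hence
$A\in\Aut(\wt\cH_n)$. \hfill $\square$
\medskip

Let us say informally where $\cH_n$ comes from. By (\ref{f:GM}) we have
$S-E=\Sigma(Z)+\Sigma(Z^\op)$. This is a signed sum over the hexagons,
with vectors and covectors alternating, that are inscribed in the polygon
$v_0,h_0,\ldots,v_n,h_n$. In this picture vectors and covectors play the
same role. The algorithm $\cG_n$ loses this symmetry, because it groups
the terms by their vectors for both orientations. The algorithm $\cH_n$
groups one orientation by vectors and the other by covectors. For $n=2$
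the polygon is itself a hexagon, and the two groupings coincide. This is
why the group has order 72 in that case, rather than $12(n+1)=36$.

\paragraph{7. The full automorphism groups.} We now determine the
isomorphisms between our algorithms.

\begin{prop} \label{pr:iso}
Let $n\geq3$, and suppose that in each of the designs $\cD$ and $\cD'$
every point lies on a triangle. Let $\fe$ be a Segre automorphism taking
$\wt\cS(\cD)$ to $\wt\cS(\cD')$.

(1) If $\fe$ preserves the set of factors $\{1,3,5\}$, then
$\fe=P_\pi B_g$ with $g\in S_{n+1}$. Here $\cD'=g\cD$ for even $\pi$, and
$\cD'=g\cD^\op$ for odd $\pi$.

(2) Otherwise $\cD'$ contains a cycle of length $n+1$.
\end{prop}

{\em Proof.} We begin with three remarks on the tensors (\ref{f:term}).

(a) The covectors $d_e,d_{e'},d_{e''}$ are dependent if and only if $C$
is a triangle, since three edges of a longer cycle form a forest.

(b) The vectors $v_I,v_{I'},v_{I''}$ are dependent if and only if $C$ has
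length $n+1$.

(c) The algorithm $\cS(\cD)$ determines $\cD$. Indeed, the line $\lu
d_e\ru$ determines the pair of ends of $e$. The line $\lu v_I\ru$
determines $I$ up to complement, and $I$ is the one of the two sets that
avoids the ends of $e'$. So each tensor (\ref{f:term}) determines its
three arcs and its three directed edges. We thus know the vertex sets of
the cycles, and for each such set the directed edges of the cycles on it.
Two cycles of $\cD$ on the same vertex set orient every triple
oppositely, so they are reverses of each other. Hence the edges determine
the cycles.

The map $\fe$ preserves the set $\{-S,E\}$ of non-regular elements. So it
preserves $\{\cP,\cQ\}$ and induces a symmetry of the hexagon. If it does
not preserve $\{1,3,5\}$, then it interchanges vectors and covectors. The
image of an element belonging to a triangle then has dependent vectors,
and (b) proves (2).

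In case (1), composing with an element of $\Pi$, we may assume that
$\fe=g_1\ot\ldots\ot g_6$ preserves each factor. Then it fixes both $S$
and $E$. As in \cite{Bur}, it follows that neighbouring maps $g_i$ are
contragredient up to scalars. So $\fe$ is a multiple of some $B_g$, and
$\fe=B_g$ since $\fe(E)=E$. By (a) and the hypothesis, the vectors of the
elements with dependent covectors span precisely the lines $\lu v_a\ru$,
$a\in\Omega$, in both algorithms. So $g$ permutes these lines. As
$\sum v_a=0$ is the only relation, $g$ is a scalar multiple of an element
of $S_{n+1}$. The scalar does not affect $B_g$, and (c) completes the
proof. \hfill $\square$
\medskip

Call a design {\em plain} if $\cD=\cD^\op$, every point lies on a
triangle, and there is no cycle of length $n+1$. By the proposition,
plain designs give equivalent algorithms only if they are isomorphic, and
for a plain design
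\begin{equation} \label{f:aut}
\Aut(\wt\cS(\cD))\cong S_3\times\Aut(\cD).
\end{equation}

{\em Proof of Theorem~\ref{th:twelve}.} The first statement follows from
Propositions \ref{pr:design} and \ref{pr:twelve}. Let $n\geq3$. Exactly
$n+1$ permutations preserve $\cD_0$, and exactly $n+1$ take $\cD_0^\op$
to $\cD_0$. By Proposition~\ref{pr:iso}(1), the stabilizer of $\{1,3,5\}$
in $\Aut(\wt\cH_n)$ has order $6(n+1)$, and its index is 2. The design of
all triangles is plain, which gives the statement on $\cG_n$.
\hfill $\square$
\medskip

{\em Proof of Theorem~\ref{th:many}.} Take any family of undirected
4-cycles in $\Omega$, no two of which share three vertices. Include each
of them with both orientations, and cover the remaining triples by
triangles. We obtain a design with $\cD=\cD^\op$.

(1) Let $n\geq4$. If all the 4-cycles avoid the point $0$, the design is
plain. A single 4-cycle already gives an algorithm not equivalent to
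$\cG_n$.

Now put $k=\lfloor\binom n3/32\rfloor$, and choose $k$ four-element
subsets of $\{1,\ldots,n\}$ one after another, no two sharing three
points. Each choice excludes at most $4(n-3)$ subsets. Since $\binom
n4\geq8k(n-3)$, at each step there remain at least $4k(n-3)\geq kn$
possibilities. So there are at least $(kn)^k/k!\geq n^k$ families of
subsets. Put a 4-cycle on each subset. We get at least $n^k/(n+1)!$
non-isomorphic plain designs, and $k\sim n^3/192$.

(2) By a theorem of Frucht \cite{Frucht}, $G$ is the automorphism group
of a finite simple cubic graph. Let $\Omega$ consist of its vertices and
of the ordered pairs $(x,y)$ of adjacent vertices. For each edge
$\{x,y\}$ take the 4-cycle $x,\,(x,y),\,(y,x),\,y$. Two of these cycles
share at most one point, and the resulting design $\cD$ is plain. A
vertex lies on three undirected 4-cycles and a pair lies on one. So an
automorphism of $\cD$ induces an automorphism of the graph. It is
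determined by the latter, because $(x,y)$ is the only pair adjacent to
$x$ on the 4-cycle through $x$ and $y$. Conversely, every automorphism of
the graph acts on $\cD$. Hence $\Aut(\cD)\cong G$, and we apply
(\ref{f:aut}). \hfill $\square$

\paragraph{8. A uniqueness theorem.} It remains to prove
Theorem~\ref{th:unique}. Put $N=n^3-n$. The next lemma is a form of the
orthogonality relations that hold when (\ref{f:split}) is an equality;
for $3\times3$ matrices such relations were used in \cite{Yang}.

\begin{lemma} \label{l:orth}
Let $t^1,\ldots,t^N$ be regular tensors with sum $S-E$, written as in
(\ref{f:reg}). Then the tensors $x_1^j\ot\xi_1^j\ot x_2^j$ are linearly
independent, $\xi_1^j(x_1^j)=0$, and
\begin{equation} \label{f:orth}
\xi_2^i(x_1^j)\,\xi_1^j(x_3^i)\,\xi_3^i(x_2^j)=\delta_{ij}.
\end{equation}
\end{lemma}

{\em Proof.} Identify $L$ with the space of operators on $V\ot V^\ast\ot
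V$, letting (\ref{f:reg}) act by
$$ u\ot\gamma\ot w\ \mapsto\ \xi_2(u)\gamma(x_3)\xi_3(w)\;
x_1\ot\xi_1\ot x_2. $$
Then $S$ is the identity, and $E$ takes $u\ot\gamma\ot w$ to
$\gamma(u)\,w\ot\sum_be^b\ot e_b$. So $E$ is an idempotent of rank $n$,
and $S-E$ is a projection onto the $N$-dimensional space $\ker E$. The
$N$ tensors $x_1^j\ot\xi_1^j\ot x_2^j$ must then form a basis of $\ker
E$, which gives the first two claims. Applying $S-E=\sum t^i$ to this
basis gives (\ref{f:orth}). \hfill $\square$
\medskip

{\em Proof of Theorem~\ref{th:unique}.} Let $\cA$ be Strassen-like. It
contains $E=P_{(23)}(-S)$, and by Theorem~\ref{th:bound} its other $N$
elements are regular. We divide the argument into five steps.
\smallskip

{\em Step 1. The orbits of $\Pi$.} Apply the lemma to the images of a
regular element under $\Pi$. With indices modulo 3 we get
$$ \xi_p(x_p)=0,\qquad \prod_p\xi_p(x_{p-1})=1,\qquad
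\prod_p\xi_p(x_{p+1})=-1. $$
In particular, the three lines $\lu x_p\ru$ are distinct, so $\Pi$ acts
freely on the regular elements. Choose representatives $t^1,\ldots,t^M$
of the orbits, where $M=N/6=\binom{n+1}3$. Rescale the six factors of
each representative so that
$$ \xi_p(x_{p-1})=1,\qquad \xi_p(x_{p+1})=-1. $$
This is possible: five of the values can be prescribed, the sixth follows
from the two products, and the first product shows that the tensor is
unchanged.

The matrix $(\xi_p(x_q))$ now has rank 2, and its left and right kernels
are spanned by $(1,1,1)$. Since it is singular, for $n\leq3$ the vectors
or the covectors are dependent. So it suffices to prove the second
statement of the theorem. Under its hypothesis, each $t^i$ satisfies
$\sum\xi_p=0$ or $\sum x_p=0$. We say that $i$ is of the {\em first kind}
if $\sum\xi^i_p=0$, and of the {\em second kind} otherwise. The
transposition $X\ot Y\ot W\mapsto X^T\ot W^T\ot Y^T$ fixes $S$ and $E$,
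normalizes $\Pi$, and interchanges vectors and covectors. So we may
assume that there is an index of the first kind.
\smallskip

{\em Step 2. Relations between two orbits.} Fix $i\ne j$ and put
$a_{pq}=\xi^i_p(x^j_q)$, $c_{pq}=\xi^j_q(x^i_p)$. Apply (\ref{f:orth}),
in both orders, to all elements of the two orbits. We obtain
\begin{equation} \label{f:ac}
c_{pq}\,a_{p'q}\,a_{pq'}=0,\qquad a_{pq}\,c_{p'q}\,c_{pq'}=0\qquad
(p'\ne p,\ q'\ne q).
\end{equation}
We need three consequences.

(A) {\em If $i$ and $j$ are of the first kind, then
$a_{pq}a_{pr}c_{ps}=0$ for $q\ne r$ and all $p,s$.} Indeed, the columns
of $(a_{pq})$ have zero sums. Summing the first relation (\ref{f:ac})
over $p'\ne p$ gives the claim for $s=q$, and by symmetry for $s=r$. The
third case follows from $\sum_sc_{ps}=0$.

(B) {\em If $i$ and $j$ are of the second kind, then
$c_{pq}c_{pr}a_{ps}=0$ for $q\ne r$ and all $p,s$.} The proof is the
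same, with $a$ and $c$ interchanged.

(C) {\em If $i$ is of the first kind, $j$ is of the second, and
$c_{pq}c_{p'q'}\ne0$ for some $p\ne p'$, $q\ne q'$, then the matrix
$(a_{pq})$ is zero.} Here both the rows and the columns of $(a_{pq})$
have zero sums. Renumbering them, suppose that $c_{11}c_{22}\ne0$. The
second relation (\ref{f:ac}) gives $a_{12}=a_{21}=0$. Then
$a_{13}=a_{31}=-a_{11}$, and $c_{11}a_{31}a_{13}=0$ gives $a_{11}=0$.
Similarly $a_{22}=0$, and the remaining entries vanish because of the
zero sums.
\smallskip

{\em Step 3. A count of dimensions.} Put $h=\binom{n+1}2$. We pair
$\Sym^2V^\ast$ with $\Sym^2V$ by
$$ (\xi\eta,xy)=\tfrac12\big(\xi(x)\eta(y)+\xi(y)\eta(x)\big). $$
Then $W=\Sym^2V\ot V^\ast$ has dimension $nh$, and its dual is
$W'=\Sym^2V^\ast\ot V$. For each $i$ and $p$, with $q=p+1$ and $r=p+2$,
we form the following tensors from the factors of $t^i$:
$$
\begin{array}{l|lll}
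 & y^i_p\in W & z^i_p\in W' & u^i_p \\ \hline
\mbox{first kind} & x_qx_r\ot\xi_q & \xi_p^2\ot x_p &
x_qx_r\ot\xi_p\in W \\
\mbox{second kind} & x_p^2\ot\xi_p & \xi_q\xi_r\ot x_q &
\xi_q\xi_r\ot x_p\in W'
\end{array}
$$
Let $U\subseteq W$ and $U'\subseteq W'$ be spanned by the $u^i_p$ of the
first and of the second kind, respectively.

By (A), and by Step 1 within a single orbit, the $z$'s of the first kind
annihilate $U$, and their pairings with the $y$'s of the first kind form
a nonsingular diagonal matrix. Likewise, by (B), the $y$'s of the second
kind annihilate $U'$, and their pairings with the $z$'s of the second
kind form a nonsingular diagonal matrix. By (C), the $z$'s and $u$'s of
the second kind annihilate the $y$'s and $u$'s of the first kind.

It follows that the matrix of pairings of all $z$'s with all $y$'s is
block triangular and nonsingular, and that all $y$'s annihilate $U'$. So
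the $3M$ tensors $z^i_p$ are independent modulo $U'$. Both they and $U'$
annihilate $U$. As $3M=(n-1)h$, we conclude that
\begin{equation} \label{f:dim}
\dim U+\dim U'\leq h.
\end{equation}

{\em Step 4. Equality in (\ref{f:dim}).} Consider the linear map from $L$
to the operators on $\Sym^2V$ that takes (\ref{f:reg}) to
$-\xi_2(x_3)\,x_1x_2\ot\xi_1\xi_3$. It takes $S$ to $-\id$ and $E$ to
$-n\cdot\id$. The sum of the orbit of $t^i$ goes to $\sum
x_qx_r\ot\xi_q\xi_p$, the sum being over all permutations $(p,q,r)$ of
$(1,2,3)$. Using $\sum\xi_p=0$ or $\sum x_p=0$, we obtain
$(n-1)\,\id=Q+Q'$, where
$$ Q=-\sum_{\text{first kind}}\ \sum_px_qx_r\ot\xi_p^2,\qquad
Q'=-\sum_{\text{second kind}}\ \sum_px_p^2\ot\xi_q\xi_r. $$
Let $F$ be the span of the products $x_qx_r$ of the first kind, and $F'$
the span of the products $\xi_q\xi_r$ of the second kind. Nonzero
decomposable tensors with independent first factors are independent, so
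$$ h\leq\rk Q+\rk Q'\leq\dim F+\dim F'\leq\dim U+\dim U'\leq h. $$
Hence $\rk Q=\dim F=\dim U$, and the images of $Q$ and $Q'$ intersect
trivially. In particular, $Q$ acts on its image $F$ as multiplication by
$n-1$.

From now on we consider only orbits of the first kind. For each line
$\ell$ spanned by one of their covectors, let $F_\ell$ be the span of the
products $x_qx_r$ with $\xi_p\in\ell$. We claim that $F=\bigoplus
F_\ell$. Choose tensors $u^i_p$ whose first factors form a basis of $F$.
Since $\dim U=\dim F$, they form a basis of $U$. Expand any
$x_qx_r\ot\xi_p$ in this basis. Comparing the coefficients at each first
factor, we see that only basis elements with second factor proportional
to $\xi_p$ occur. This proves the claim.

Choose a generator $\xi_\ell$ of each $\ell$, and write $Q=\sum_\ell
w_\ell\ot\xi_\ell^2$ with $w_\ell\in F_\ell$. Since $\rk Q=\dim F$, each
$F_\ell$ is one-dimensional and $w_\ell\ne0$. From
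$Qw_\ell=(n-1)w_\ell$ we get $(\xi_\ell^2,w_\ell)=n-1$. Each pair $(i,p)$
with $\xi_p^i\in\ell$ contributes $-\xi_p(x_q)\xi_p(x_r)=1$ to this
number. So there are exactly $n-1$ such pairs.
\smallskip

{\em Step 5. The simplex.} Consider the graph whose vertices are the
lines $\lu x_p^i\ru$, two lines being adjacent if they occur in one
orbit. Different edges have non-proportional products $xy$. By Step 4
these products are linearly independent, and each edge lies in exactly
$n-1$ orbits, always with the same line $\ell$.

Take an edge $\lu x\ru,\lu y\ru$, with $\ell=\lu\zeta\ru$. Let
$b_1,\ldots,b_{n-1}\in\ker\zeta$ be the third vectors of the orbits
containing it. The tensors $b_k\ot\zeta\ot x$ are independent by
Lemma~\ref{l:orth}, so the $b_k$ form a basis of $\ker\zeta$. As
$\zeta(y)\ne0$, the vertex $\lu x\ru$ has $n$ independent neighbours $\lu
y\ru,\lu b_1\ru,\ldots,\lu b_{n-1}\ru$. It has no others, since the
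products of $x$ with its neighbours are independent.

The edge was arbitrary. So every vertex has degree $n$, and it forms an
orbit with any two of its neighbours. A connected component of the graph
therefore consists of $n+1$ lines, any $n$ of them independent, and every
triple of these lines comes from an orbit. This accounts for all
$M=\binom{n+1}3$ orbits.

Applying a suitable $B_g$, we may assume that the lines are $\lu
v_0\ru,\ldots,\lu v_n\ru$. The covector attached to the edge $\lu
v_a\ru,\lu v_b\ru$ vanishes on all the other $v_c$, so it is proportional
to $d_{ab}$. Thus the regular elements of $\cA$ are multiples of the
tensors $s_{abc}$. The multipliers equal 1 by (\ref{f:orth}) with $i=j$,
and $\cA=\cG_n$. \hfill $\square$

\end{document}
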